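\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\osc}{osc}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\1{\mathbf 1}
\def\e{\epsilon}
\def\pa{\partial}
\def\cF{\mathcal F}
\def\cE{\mathcal E}
\def\cR{\mathcal R}
\def\cV{\mathcal V}
\def\tO{\tilde O}

\title{Identification against a limited adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what a forecaster can learn about the true means of $N$ independent experts when an adversary corrupts up to $k$ of them at every round. The adversary can hide exactly $2k$ means. We determine the long-time minimax error for the remaining ones together with its leading constant, which does not depend on $N$. When the means obey a known linear model, we also obtain the exact asymptotics of the minimax regret for the uncorrupted gains. Both constants come from a rigidity property: whenever the adversary creates a substantial ambiguity, it is between two mirror-image explanations, and the problem reduces to a Gaussian test between them. For one corruption per round we also find the order of the error uniformly in $N$.
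\end{abstract}

\section{Introduction}

In prediction with expert advice, a forecaster repeatedly follows one of $N$ experts and tries to do as well as the best of them; see \citet{CL}. \citet{BEZ} introduced a model that lies between the stochastic and the adversarial settings. The experts have independent Bernoulli gains with means $\mu^1,\dots,\mu^N$, and at each round an adversary overwrites the gain of one expert without seeing the outcomes. Both players know $\mu$. The long-time regret is studied through \emph{balanced} strategies of the adversary, which give all experts the same expected corrupted gain.

In this paper we ask whether the forecaster could have learned $\mu$ from the game itself. There are reasons to doubt it. Every round may be corrupted, the target may change from round to round, and a balanced strategy erases all differences between the observed means. For a total corruption $C$ and a gap $\Delta$ between the two best means, the optimal regret for the uncorrupted gains is of order $\log N/\Delta+C$ \citep{Amir}; see also \citet{Ito} and, for bandits, \citet{LMP} and \citet{GKT}. Here $C$ can be as large as the horizon $M$. In robust statistics, corruption of single coordinates is studied by \citet{Alq} and \citet{Liu}. The adversary of the latter paper sees the sample, and the optimal error does not vanish as the sample grows. In the work on Byzantine sensors of \citet{FTD}, \citet{RYM} and \citet{RMCJ}, the corrupted set is fixed in time. In our model a fixed set of $k$ corrupted experts would simply leave $N-k$ empirical means correct.

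We answer the question for any number $k$ of corruptions per round. First, a moving adversary can hide exactly $2k$ means, and we find the exact asymptotic error for the others (Theorem~\ref{thm:est}). In the model of \citet{BEZ} with any $N\geq5$, no estimator can control its second largest coordinate error, while the minimax value of the third largest is
\begin{equation}\label{eq:intro}
(1+o(1))\,M^{-1/6}\,\max_{x>0}x\,\Psi\big(2\sqrt{10}\,x^3\big),
\end{equation}
where $\Psi$ is the standard normal tail.

Our second contribution concerns the regret for the uncorrupted gains when $\mu$ obeys a known linear model, for instance when the experts form known groups of equal quality. This regret is either linear or asymptotic to an explicit constant times $M^{(4k+1)/(4k+2)}$ (Theorem~\ref{thm:regret}). We give asymptotically optimal strategies for both players.

Third, we let $N$ grow. For $k=1$ the estimation error has order $M^{-1/6}+(\log N/M)^{1/4}$, so the number of experts affects the order only when $\log N$ exceeds $M^{1/3}$. Theorem~\ref{thm:large} also gives the sharp order for every $k$ when $O(k^2)$ coordinates may be discarded.

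Finally, we comment on the method. Slow rates caused by matching moments, and estimators that fit moments, are familiar from finite mixtures \citep{HK,WY}. So are rates that split into a dimension-free term and a dimension-dependent term \citep{DWYZ}. Le Cam's two-point bound is known to give the right order in many problems \citep{DL}. Here it gives the right constant as well. The reason is Proposition~\ref{prop:rigid}: if two vectors that differ in $2k+1$ coordinates both explain the data, then the low moments of the data are prescribed by a Pad\'e approximant of the exponential, and there is no third explanation.

Section~\ref{s:form} sets up the problem, and Section~\ref{s:mom} studies the equations that the true means satisfy. Section~\ref{s:main} contains the main results. Section~\ref{s:special} gives explicit formulas for $k=1$ and shows that balanced adversaries typically reveal all the means.

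\subsection{Notations}
For $x\in\R^N$ and $S\subset\{1,\dots,N\}$ we write $x_S=\prod_{i\in S}x^i$, $\|x\|=\max_i|x^i|$, $\max x=\max_ix^i$ and $\osc(x)=\max x+\max(-x)$. The vector of ones is $\1$. The $j$-th largest of the numbers $|x^i|$ is denoted by $|x|_{(j)}$. It is $1$-Lipschitz in $x$, and
\begin{equation}\label{eq:tri}
|x+y|_{(i+j+1)}\le|x|_{(i+1)}+|y|_{(j+1)}.
\end{equation}
A law $P$ on $\{0,1\}^N$ has mean vector $b(P)$. The product law with mean $\mu$ is $P_\mu$. Its mixed derivative in the variables $(\mu^i)_{i\in T}$ is $\pa_TP_\mu$; this is the signed measure obtained by replacing each factor in $T$ with $\delta_1-\delta_0$. Positive constants $c,C$ may change from line to line. All optimizers are chosen measurably.

\section{Problem Formulation}\label{s:form}

Fix $k\geq1$, set $n=2k+1$, and let $N\geq n$. The gains $g^i_m\in\{0,1\}$ of the experts are independent, with $\E[g_m^i]=\mu^i$. The adversary knows $\mu$ and the forecaster does not.

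\begin{definition}
An adversary of \emph{depth $k$} inspects at most $k$ experts at each round, one after another, and replaces their gains with values of his choice in $\{0,1\}$. His decisions may depend on the past, on private randomness and on the gains he has inspected. He is \emph{blind} if they do not depend on the gains of the current round.
\end{definition}

The adversary of \citet{BEZ} is blind and has depth one. Our upper bounds hold for all adversaries of depth $k$, and our lower bounds use blind ones. Every result therefore holds for both classes.

At round $m$ the forecaster chooses an expert $F_m$ and then observes only the corrupted vector $Y_m\in\{0,1\}^N$, which we call the report. We let $\cF_m$ be the full history of the first $m$ rounds. The minimax estimation error with $r$ discarded coordinates is
\[
\cE_M(N,r)=\inf_{\hat\mu}\ \sup_{\mu\in[0,1]^N,\ \boldsymbol\alpha}\E\big[|\hat\mu-\mu|_{(r+1)}\big],
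\]
where $\hat\mu\in[0,1]^N$ is a possibly randomized function of $Y_1,\dots,Y_M$ and $\boldsymbol\alpha$ is the adversary. For a linear subspace $L\ne\{0\}$ of $\R^N$ we set $\Theta_L=(\frac12\1+L)\cap[0,1]^N$. The minimax regret for the uncorrupted means is
\[
\cR_M(L)=\inf_{\boldsymbol\phi}\ \sup_{\mu\in\Theta_L,\ \boldsymbol\alpha}\E\Big[\sum_{m=1}^M\big(\max\mu-\mu^{F_m}\big)\Big],
\]
where $\boldsymbol\phi$ is the strategy of the forecaster.

For a law $P$ and a vector $\nu\in[0,1]^N$, define the moments and the \emph{residual}
\[
A_S(P,\nu)=\int(y-\nu)_S\,P(dy),\qquad \rho(P,\nu)=\max_{k<|S|\le n}|A_S(P,\nu)|.
\]
We write $\rho_I$ when the maximum is restricted to subsets of $I$.

\begin{lemma}\label{lem:basic}
Consider a block of $m$ consecutive rounds. Let $\hat P$ be the empirical law of its reports, and let $\bar P$ be the average over the block of the conditional laws of $Y_j$ given $\cF_{j-1}$. Then $A_S(\bar P,\mu)=0$ whenever $|S|>k$. Conditionally on the history before the block,
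\[
\P\big(\rho(\hat P,\mu)>x\big)\le2N^ne^{-mx^2/2},\qquad \P\big(\|\hat P-\bar P\|_1>x\big)\le2^{2^N}e^{-mx^2/8}.
\]
\end{lemma}
\begin{proof}
Condition on the past, on the randomness of the adversary and on the gains he has inspected. The other gains remain independent with their original laws. A set with $|S|>k$ contains an uninspected expert, so $\E[(Y_j-\mu)_S\,|\,\cF_{j-1}]=0$. The tail bounds follow from the Azuma--Hoeffding inequality, with a union bound over the sets $S$ and over the functions $\{0,1\}^N\to\{\pm1\}$ respectively.
\end{proof}

\section{Moment equations describing the long-time regime}\label{s:mom}

To see what to expect, take $k=1$ and a constant strategy with report law $P$, and let $x=b(P)-\mu$ be the bias. By Lemma~\ref{lem:basic}, for distinct indices the covariances of $P$ are $-x^ix^j$ and the third central moments are $2x^ix^jx^l$. If three entries of $x$ are nonzero, the first two moments leave the two explanations $b(P)\pm x$. The third moments separate them once $\|x\|^3$ is larger than $M^{-1/2}$. In this section we prove a stable version of this picture for every $k$. The constants depend only on $k$.

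\begin{lemma}\label{lem:maj}
Suppose that $\rho(P,\mu)\vee\rho(P,\nu)\le\eta$, and let $v=\mu-\nu$. For every $S$ with $|S|=n$,
\[
\Big|A_S(P,\nu)-A_S(P,\mu)-(-1)^k\tbinom{2k}{k}^{-1}v_S\Big|\le C\eta\|v\|.
\]
In particular $|v_S|\le C\eta$.
\end{lemma}
\begin{proof}
For $z\in\R^S$ we have $1=\sum_{R\subset S}z_R(\1-z)_{S\setminus R}$. Exactly one of $R$ and $S\setminus R$ has more than $k$ elements. Expand the term in the variables $z^i$ in the first case, and in the variables $1-z^i$ in the second. This gives
\begin{equation}\label{eq:maj}
1=\sum_{U\subset S,\ |U|>k}c_{|U|}\big(z_U+(\1-z)_U\big),\qquad c_u=\sum_{j=k+1}^u(-1)^{u-j}\binom uj,
\end{equation}
and $c_n=(-1)^k\binom{2k}k$. Substitute $z^i=(y^i-\nu^i)/v^i$, multiply by $v_S$ and integrate:
\[
v_S=\sum_{U\subset S,\ |U|>k}c_{|U|}\,v_{S\setminus U}\big(A_U(P,\nu)+(-1)^{|U|}A_U(P,\mu)\big).
\]
By continuity this also holds when some $v^i$ vanish. The terms with $U\neq S$ are $O(\eta\|v\|)$.
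\end{proof}

Let $\beta_j=\binom kj/\binom{2k}j$ for $0\le j\le2k$, so that $\beta_0=1$, $\beta_1=\frac12$ and $\beta_j=0$ for $j>k$. The polynomial $\sum_j\beta_jt^j/j!$ is the numerator of the diagonal Pad\'e approximant of $e^t$. Define a linear functional $\Lambda$ on polynomials of degree at most $2k$ by $\Lambda(t^j)=\beta_j$, and put $p_u(x)=\Lambda((t-x)^u)$. The binomial theorem gives
\begin{equation}\label{eq:p}
p_{2k}(x)=x^k(x-1)^k,\qquad p_u'=-u\,p_{u-1}.
\end{equation}
Hence $\Lambda(t^u)=\Lambda((1-t)^u)=0$ for $k<u\le2k$. The next lemma is a converse. Its proof is in the Appendix.

\begin{lemma}\label{lem:alg}
Let $l_1,\dots,l_n$ be nonzero real affine functions of $t$ such that $\Lambda(\prod_{i\in U}l_i)=0$ whenever $k<|U|\le2k$. Then all of them are multiples of $t$, or all of them are multiples of $t-1$.
\end{lemma}

\begin{proposition}\label{prop:rigid}
Suppose that $\rho(P,\nu_1)\vee\rho(P,\nu_2)\le\eta$. Let $v=\nu_1-\nu_2$ and $0<d\le|v|_{(n)}$, and set $\theta=\eta d^{-2k}$ and $\bar v^i=|v^i|\vee d$.
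\begin{enumerate}[(i)]
\item For $|T|\le2k$ we have $|A_T(P,\nu_2)-\beta_{|T|}v_T|\le C\theta\bar v_T$. In particular,
\begin{equation}\label{eq:mid}
|2b^i(P)-\nu_1^i-\nu_2^i|\le C\theta\bar v^i\quad\text{for all }i.
\end{equation}
\item If $\theta\le c$ and $\rho(P,\mu)\le\eta$, then there is $j\in\{1,2\}$ such that $|\mu^i-\nu_j^i|\le C\theta\bar v^i$ for all $i$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Choose $S\supset T$ with $|S|=n$ and $|v^i|\geq d$ on $S\setminus T$. The products $z_R(\1-z)_{S\setminus R}$ span the multilinear polynomials on $\R^S$. By the expansion in the previous proof, so do the polynomials $z_U$ and $(\1-z)_U$ with $|U|>k$. Represent $z_T$ in this way. Since $z_T$ has degree less than $n$ and $n$ is odd, the coefficients of $z_S$ and $(\1-z)_S$ are equal. Subtracting a multiple of \eqref{eq:maj} removes both and leaves
\[
z_T-\beta=\sum_{U\subset S,\ k<|U|\le2k}\big(a_Uz_U+a'_U(\1-z)_U\big)
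\]
for some constants $\beta,a_U,a'_U$. Setting all $z^i=t$ and applying $\Lambda$ shows that $\beta=\beta_{|T|}$. Now substitute $z^i=(y^i-\nu_2^i)/v^i$, multiply by $v_S$ and integrate, as before. Since $d\le1$,
\[
|v_{S\setminus T}|\,\big|A_T(P,\nu_2)-\beta_{|T|}v_T\big|\le C\eta\max_{|U|\le2k}\bar v_{S\setminus U}\le C\theta\bar v_S .
\]
It remains to divide by $|v_{S\setminus T}|=\bar v_{S\setminus T}$.

(ii) Let $S$ consist of $n$ indices with $|v^i|\geq d$. For $i\in S$ put $x^i=(\mu^i-\nu_2^i)/v^i$ and $z^i=(y^i-\nu_2^i)/v^i$. We claim that $\|x\|\le\frac12$ or $\|x-\1\|\le\frac12$ when $\theta$ is small. Otherwise there is a sequence of counterexamples with $\theta\to0$, and we may take $S=\{1,\dots,n\}$ in all of them. By (i), $\int z_T\,dP\to\beta_{|T|}$ for $T\subset S$ with $|T|\le2k$. For $U\subset S$ with $k<|U|\le2k$,
\[
\Big|\int(z-x)_U\,dP\Big|=\frac{|A_U(P,\mu)|}{|v_U|}\le\theta .
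\]
Along a subsequence, the functions $t\mapsto(t-x^i)/(1+|x^i|)$ converge to nonzero affine functions. These limits satisfy the hypothesis of Lemma~\ref{lem:alg}. Thus $x\to0$ or $x\to\1$, a contradiction.

By symmetry assume that $\|x-\1\|\le\frac12$. Then $|\mu-\nu_2|_{(n)}\geq d/2$. Apply \eqref{eq:mid} to the pair $(\mu,\nu_2)$ with $d/2$ in place of $d$, and compare it with \eqref{eq:mid} for $(\nu_1,\nu_2)$. For every $i$ we get
\[
|\mu^i-\nu_1^i|\le C\theta\big(\bar v^i+|\mu^i-\nu_1^i|\big).
\]
For small $\theta$ the last term is absorbed into the left side.
\end{proof}

\section{Main results}\label{s:main}

The results are expressed through
\[
\e=M^{-1/(2n)}=M^{-1/(4k+2)},\qquad s(v)=\frac{4^k}{\binom{2k}k}\Big(\sum_{|S|=n}v_S^2\Big)^{1/2}.
\]
The function $s$ is homogeneous of degree $n$, so $s(\e v)\sqrt M=s(v)$. Until Section~\ref{ss:large}, $N$ is fixed and the constants may depend on $k$, on $N$ and on the decision problem. They never depend on $M$, on $\mu$ or on the adversary.

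\subsection{Reduction to two hypotheses}

We begin with the strategies of the adversary.

\begin{lemma}\label{lem:attack}
Let $\mu\in[\frac14,\frac34]^N$ and $\sum_{1\le|T|\le k}|\alpha_T|\le4^{-k}$. A blind adversary of depth $k$ can make the reports independent with law $P_\mu+\sum_{1\le|T|\le k}\alpha_T\pa_TP_\mu$.
\end{lemma}
\begin{proof}
The marginal of $P_\mu\pm4^{-k}\pa_TP_\mu$ on $T$ is a probability. Indeed, the first term gives mass at least $4^{-k}$ to each point, and the second has total mass zero and atoms $\pm4^{-k}$. With probability $4^k|\alpha_T|$ the adversary overwrites $T$ with a sample from this marginal, using the sign of $\alpha_T$. With the remaining probability he overwrites the first gain with an independent copy.
\end{proof}

\begin{remark}
The marginal above agrees with $P_\mu$ on every proper subset of $T$. It can therefore also be produced by reading $|T|-1$ gains and overwriting the last one. All our lower bounds use only this lemma, so the results are unchanged for an adversary who reads $k-1$ experts and corrupts a single further one.
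\end{remark}

\begin{proposition}\label{prop:lower}
Let $v\in\R^N$ and $\mu_\pm=\frac12(\1\pm\lambda v)$. For small $\lambda>0$ there are blind adversaries for $\mu_+$ and $\mu_-$ that produce independent reports with laws $Q_+$ and $Q_-$ such that the following hold.
\begin{enumerate}[(i)]
\item If $v$ has at most $2k$ nonzero entries, then $Q_+=Q_-$.
\item If $\lambda=\e$ and $m/M\to t$ as $M\to\infty$, then the total mass of $Q_+^{\otimes m}\wedge Q_-^{\otimes m}$ tends to $2\Psi(s(v)\sqrt t)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $f(x)=P_{\mu_-+x\lambda v}$, so that $f^{(j)}(x)=j!\,\lambda^j\sum_{|T|=j}v_T\,\pa_TP_{\mu_-+x\lambda v}$. By Lemma~\ref{lem:attack}, the adversary can produce
\[
Q_-=\sum_{j=0}^k\frac{\beta_j}{j!}f^{(j)}(0)\ \text{ from }\mu_-,\qquad Q_+=\sum_{j=0}^k(-1)^j\frac{\beta_j}{j!}f^{(j)}(1)\ \text{ from }\mu_+ .
\]
Repeated integration by parts gives Hermite's classical two-point formula
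\[
Q_+-Q_-=\frac1{(2k)!}\int_0^1x^k(x-1)^kf^{(n)}(x)\,dx .
\]
In case (i) we have $f^{(n)}=0$. In case (ii) both laws tend to the uniform law. Since $\int_0^1x^k(1-x)^kdx=k!^2/n!$,
\[
\sqrt M\Big(\frac{Q_+(y)}{Q_-(y)}-1\Big)\longrightarrow\frac{(-1)^k2^n}{\binom{2k}k}\sum_{|S|=n}v_S\,(2y-\1)_S .
\]
The functions $(2y-\1)_S$ are orthonormal under the uniform law, so the limit has norm $2s(v)$. Expand the logarithm to second order and apply the central limit theorem. Under $Q_\pm$, the log-likelihood ratio of $m$ reports converges to a normal law with mean $\pm2ts(v)^2$ and variance $4ts(v)^2$. This gives (ii).
\end{proof}

The matching upper bound uses a martingale estimate, which is proved in the Appendix.

\begin{lemma}\label{lem:clt}
Let $\xi_1,\dots,\xi_m$ be martingale differences with $|\xi_j|\le\gamma\le1$, and let $V$ be the sum of their conditional variances. Let $\sigma\in[0,1]$ be measurable at time $m$, and let $\zeta$ be a standard normal variable independent of the filtration. Then $W=\sum_j\xi_j+\sqrt{1-\sigma^2}\,\zeta$ satisfies
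\[
\P\big(\Psi(W)\le x,\ |V-\sigma^2|\le\gamma\big)\le x+C\gamma^{1/4}\quad\text{for all }x\geq0 .
\]
\end{lemma}

We state the upper bound for a general decision problem. Let $\Theta\subset[0,1]^N$ be compact. Let $\ell(a,\mu)\in[0,1]$ be the loss of a decision $a$, Lipschitz in $\mu$ uniformly in $a$. Assume that there are measurable decisions $a(\nu,\nu')$ and a Lipschitz function $\Gamma\geq0$, vanishing on the diagonal, such that for all $\nu,\nu'\in\Theta$,
\begin{equation}\label{eq:dec}
\ell(a(\nu,\nu'),\nu)=0,\qquad \ell(a(\nu',\nu),\nu)\le\Gamma(\nu,\nu'),\qquad \ell(a(\nu',\nu'),\nu)\le C|\nu-\nu'|_{(n)} .
\end{equation}
Thus $a(\nu,\nu')$ is a bet on $\nu$ against $\nu'$, and $\Gamma$ bounds the cost of a lost bet.

Let $m_0=\lceil M/\log M\rceil$, and let $\hat P'$ be the empirical law of the first $m_0$ reports. The \emph{mirror image} $\mu^*$ of the true vector $\mu$ is a point of $\Theta$ nearest to $2b(\hat P')-\mu$.

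\begin{proposition}\label{prop:upper}
For $m_0\le m\le M-m_0$ there is a randomized decision $a_m$, based on the first $m_0+m$ reports, such that
\begin{equation}\label{eq:upper}
\E[\ell(a_m,\mu)]\le\E\Big[\frac{\Gamma(\mu,\mu^*)+\Gamma(\mu^*,\mu)}2\,\Psi\big(s(\mu-\mu^*)\sqrt m\big)\Big]+o(\e),
\end{equation}
uniformly in $m$, in $\mu\in\Theta$ and in the adversary.
\end{proposition}
\begin{proof}
{\it Step 1: The decision.} Let $\hat P''$ be the empirical law of rounds $m_0+1,\dots,m_0+m$. Put
\[
\eta=M^{-1/2}\log^2M,\qquad \cV=\{\nu\in\Theta:\rho(\hat P',\nu)\vee\rho(\hat P'',\nu)\le\eta\}.
\]
If $\cV$ is empty, decide arbitrarily. Otherwise choose $\nu_1,\nu_2\in\cV$ that maximize $d=|\nu_1-\nu_2|_{(n)}$. If $d\le\e/\log M$, take $a_m=a(\nu_1,\nu_1)$.

In the remaining case we test $\nu_1$ against $\nu_2$. For $|S|=n$ let $\omega_S(v)=v_S/(\sum_{|U|=n}v_U^2)^{1/2}$, with $0/0=0$, and define
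\[
\chi_{\nu,\nu'}(y)=(-1)^{k+1}2^n\sum_{|S|=n}\omega_S(\nu-\nu')\,(y-\nu)_S .
\]
Set
\[
\sigma^2=\int\chi_{\nu_1,\nu_2}^2\,dP_{\nu_1}=\sum_{|S|=n}\omega_S(\nu_1-\nu_2)^2\prod_{i\in S}4\nu_1^i(1-\nu_1^i)\le1 .
\]
Draw a fresh standard normal variable $\zeta$. For $j=1,2$ let
\[
Z_j=\sqrt m\int\chi_{\nu_j,\nu_{3-j}}\,d\hat P''+(-1)^j\sqrt{1-\sigma^2}\,\zeta,\qquad \Gamma_j=\Gamma(\nu_j,\nu_{3-j}).
\]
Select an index $j$ that maximizes $\Gamma_j\Psi(Z_j)$, and take $a_m=a(\nu_j,\nu_{3-j})$.

{\it Step 2: The candidates are close to $\mu$ and $\mu^*$.} We use $\tO$ for deterministic bounds that hold up to a fixed power of $\log M$. Let $\bar P',\bar P''$ be the averaged conditional laws of the two blocks, and let $G$ be the event that $\|\hat P'-\bar P'\|_1\vee\|\hat P''-\bar P''\|_1\le\eta$. By Lemma~\ref{lem:basic}, $\P(G^c)=o(\e)$ and $\mu\in\cV$ on $G$. On $G\cap\{d\le\e/\log M\}$ we have $|\mu-\nu_1|_{(n)}\le d$, so the loss is $o(\e)$ by \eqref{eq:dec}.

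From now on we work on $B=G\cap\{d>\e/\log M\}$, with $M$ large. Lemma~\ref{lem:maj}, applied to the $n$ largest entries of $\nu_1-\nu_2$, gives $\|\nu_1-\nu_2\|\,d^{2k}\le C\eta$. Since $\eta=\tO(\e^n)$, both $\|\nu_1-\nu_2\|$ and $\theta=\eta d^{-2k}$ are $\tO(\e)$. Apply Proposition~\ref{prop:rigid} to $\hat P'$. Part (ii) and then \eqref{eq:mid} give an index $J$ such that
\begin{equation}\label{eq:close}
\|\nu_J-\mu\|+\|\nu_{3-J}-\mu^*\|=\tO(\e^2).
\end{equation}
Put $u=\mu-\mu^*$ and $w=\nu_J-\nu_{3-J}$. Then $w_S-u_S=\tO(\e^{n+1})$ for $|S|=n$, while $\max_{|S|=n}|w_S|\geq d^n$ and $\sqrt m\le\e^{-n}$. Hence
\[
\omega_S(w)-\omega_S(u)=\tO(\e),\qquad \sqrt m\,\big(s(w)-s(u)\big)=\tO(\e).
\]
By Lemma~\ref{lem:maj} and \eqref{eq:close}, $A_S(\hat P'',\nu_J)-A_S(\hat P'',\mu)=\tO(\e^{n+2})$ for $|S|=n$. Also $\sqrt m\,A_S(\hat P'',\mu)=\tO(1)$. Therefore
\begin{equation}\label{eq:W}
Z_J=W+\tO(\e),\qquad W:=\sqrt m\int\chi_{\mu,\mu^*}\,d\hat P''+(-1)^J\sqrt{1-\sigma^2}\,\zeta .
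\end{equation}
Since $\omega_S$ is odd, Lemma~\ref{lem:maj} for the pair $(\nu_1,\nu_2)$ gives
\begin{equation}\label{eq:sum}
Z_1+Z_2=2s(w)\sqrt m+O(\sqrt m\,\eta\|w\|)=2s(u)\sqrt m+\tO(\e).
\end{equation}

{\it Step 3: The adversary cannot change the variance.} The vector $\mu^*$ is $\cF_{m_0}$-measurable. Given $\cF_{m_0}$, the first term of $W$ is therefore a sum of $m$ martingale differences bounded by $C/\sqrt m$. Their total conditional variance is $V=\int\chi_{\mu,\mu^*}^2\,d\bar P''$.

On $B$, Proposition~\ref{prop:rigid}(i) gives $A_T(\hat P'',\nu_2)=\tO(\e)$ for $1\le|T|\le k$. Hence $A_T(\bar P'',\mu)=\tO(\e)$ for these sets, and $A_T(\bar P'',\mu)=0$ for all larger sets. The indicator of a point of $\{0,1\}^N$ is a multilinear polynomial in $y-\mu$ with coefficients in $[-1,1]$. It follows that $\|\bar P''-P_\mu\|_1=\tO(\e)$, and so $V=\sigma^2+\tO(\e)$ on $B$.

Set $J=\sigma=1$ outside $B$. The variable $(-1)^J\zeta$ is standard normal and independent of $\cF_{m_0+m}$. Lemma~\ref{lem:clt} now yields
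\begin{equation}\label{eq:pval}
\P\big(B\cap\{\Psi(W)\le x\}\,\big|\,\cF_{m_0}\big)\le x+\tO(\e^{1/4})\quad\text{for all }x\geq0 .
\end{equation}

{\it Step 4: The loss.} Let $q$ be the random variable inside the expectation on the right of \eqref{eq:upper}, and let $\Gamma^*=\Gamma(\mu,\mu^*)$. Both are $\cF_{m_0}$-measurable, and $\Gamma^*=\tO(\e)$ on $B$. If the index $J$ is selected, the loss is $\tO(\e^2)$ by \eqref{eq:dec} and \eqref{eq:close}. Otherwise the loss is at most $\Gamma^*+\tO(\e^2)$. In that case the selection rule and the log-concavity of $\Psi$ give
\[
\Gamma_J\Psi(Z_J)\le\sqrt{\Gamma_1\Gamma_2\,\Psi(Z_1)\Psi(Z_2)}\le\frac{\Gamma_1+\Gamma_2}2\,\Psi\Big(\frac{Z_1+Z_2}2\Big).
\]
By \eqref{eq:close}--\eqref{eq:sum}, this implies $\Gamma^*\Psi(W)\le q+\tO(\e^2)$. When $\Gamma^*>0$, apply \eqref{eq:pval} with $x=(q+\tO(\e^2))/\Gamma^*$. In all cases the conditional expected loss on $B$ is at most $q+\tO(\e^{5/4})$, which proves \eqref{eq:upper}.
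\end{proof}

\subsection{Estimation error for fixed $N$}

\begin{theorem}\label{thm:est}
If $r<2k$, then $\cE_M(N,r)\geq c$ for all $M$, where $c>0$ depends only on $k$. If $r\geq2k$ and $N\geq2r+1$, then
\[
\lim_{M\to\infty}M^{\frac1{4k+2}}\,\cE_M(N,r)=\max_{x>0}\,x\,\Psi\big(c_{k,r}\,x^{2k+1}\big),\qquad c_{k,r}=\frac{4^k}{\binom{2k}k}\binom{2r+1}{2k+1}^{1/2}.
\]
\end{theorem}
\begin{proof}
Let $r<2k$. Group the first $2k$ experts into pairs. For $t\in[1,2]$ and a small $\lambda>0$, give each pair the means $\nu=(\frac12-\lambda t,\frac12-\lambda/t)$, and give the other experts the mean $\frac12$. On one pair,
\[
P_\nu+\lambda t\,\pa_{\{1\}}P_\nu+\frac\lambda t\,\pa_{\{2\}}P_\nu=P_{(1/2,1/2)}-\lambda^2(\delta_1-\delta_0)^{\otimes2},
\]
which does not depend on $t$. The product of $k$ such laws involves derivatives of order at most $k$. Lemma~\ref{lem:attack} therefore realizes it if $\lambda$ is small in terms of $k$.

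Fix $2k+1$ values of $t$. The corresponding mean vectors produce identically distributed reports, and they are pairwise at least $2c'$ apart in each of the first $2k$ coordinates, for some $c'=c'(k)>0$. Each of these coordinates of $\hat\mu$ is at distance less than $c'$ from at most one of the vectors. So one vector is missed by $c'$ in all $2k$ coordinates, and the average risk is at least $c'/(2k+1)$.

Now let $r\geq2k$ and $\ell(a,\mu)=|a-\mu|_{(r+1)}$. For the lower bound, let $v$ have $2r+1$ entries equal to $x$ and the others zero, so that $s(v)=c_{k,r}x^n$. With $\mu_\pm=\frac12(\1\pm\e v)$, inequality \eqref{eq:tri} gives $\ell(a,\mu_+)+\ell(a,\mu_-)\geq\e x$ for every $a$. By Proposition~\ref{prop:lower}(ii), the average of the two risks is at least $\e x\,(\Psi(c_{k,r}x^n)+o(1))$.

For the upper bound take $\Theta=[0,1]^N$. Let $a(\nu,\nu')$ agree with $\nu'$ on the $r$ coordinates where the two vectors differ most, and with $\nu$ elsewhere. Then \eqref{eq:dec} holds with $\Gamma(\nu,\nu')=|\nu-\nu'|_{(2r+1)}$; the last condition uses $r+1\geq n$. Moreover $s(u)\geq c_{k,r}|u|_{(2r+1)}^n$ for every $u$. Proposition~\ref{prop:upper} with $m=M-m_0$ bounds the risk by $m^{-1/(2n)}\max_xx\Psi(c_{k,r}x^n)+o(\e)$, and $m/M\to1$.
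\end{proof}

\subsection{Growth of regret}

\begin{theorem}\label{thm:regret}
If $L$ contains a nonzero vector with at most $2k$ nonzero entries, then $cM\le\cR_M(L)\le M$. Otherwise
\begin{equation}\label{eq:regret}
\lim_{M\to\infty}M^{-\frac{4k+1}{4k+2}}\,\cR_M(L)=\max_{v\in L}\ \frac{\osc(v)}2\int_0^1\Psi\big(s(v)\sqrt t\big)\,dt .
\end{equation}
The limit is finite, and it is positive unless $L=\R\1$.
\end{theorem}
\begin{proof}
Let $\ell(i,\mu)=\max\mu-\mu^i$. For $v\in L$ and $\mu_\pm=\frac12(\1\pm\lambda v)$, every expert satisfies $\ell(i,\mu_+)+\ell(i,\mu_-)=\lambda\osc(v)/2$. With the adversaries of Proposition~\ref{prop:lower}, the average of the two expected regrets at round $m+1$ is thus at least $\lambda\osc(v)/4$ times the mass of $Q_+^{\otimes m}\wedge Q_-^{\otimes m}$.

A nonzero $v$ with at most $2k$ nonzero entries has $\osc(v)>0$, because $N>2k$. Part (i) of that proposition with a fixed $\lambda$ then gives linear regret. In general, part (ii) and dominated convergence give the lower bound in \eqref{eq:regret}.

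Suppose now that $L$ has no such sparse vector. By compactness, $\|v\|\le C|v|_{(n)}$ on $L$. So $s(v)\geq c\|v\|^n$ on $L$, and the maximum in \eqref{eq:regret} is attained because the integral is $O(s(v)^{-2})$. Call this maximum $K$. It is positive exactly when $L$ contains a nonconstant vector.

Let $a(\nu,\nu')$ be a best expert for $\nu$, and set
\[
\Gamma(\nu,\nu')=\max\nu-\max\nu'+\max(\nu'-\nu).
\]
If $i$ is best for $\nu'$, then $\ell(i,\nu)\le\Gamma(\nu,\nu')\le2\|\nu-\nu'\|$. Hence \eqref{eq:dec} holds on $\Theta_L$. Also $\Gamma(\nu,\nu')+\Gamma(\nu',\nu)=\osc(\nu-\nu')$.

In the first $2m_0$ rounds the forecaster minimizes over $\Theta_L$ the residual of the reports seen so far, and follows a best expert of the minimizer. By Lemmas~\ref{lem:basic} and~\ref{lem:maj}, the expected regret after $m$ reports is at most $Cm^{-1/(2n)}$. These rounds cost $O(m_0^{1-1/(2n)})=o(M\e)$ in total.

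At round $m_0+m+1$, for $m\geq m_0$, the forecaster follows the expert $a_m$ of Proposition~\ref{prop:upper}. The random vector $v=(\mu-\mu^*)/\e$ belongs to $L$ and does not depend on $m$. Summing \eqref{eq:upper} bounds the regret by
\[
\E\Big[\frac{\e\osc(v)}2\sum_{m=1}^M\Psi\big(s(v)\sqrt{m/M}\big)\Big]+o(M\e)\le M\e\,(K+o(1)).\qedhere
\]
\end{proof}

\subsection{Estimation error for large $N$}\label{ss:large}

In this subsection the constants depend only on $k$ and $r$. Put $q=(k+1)(k+2)$. The following lemma, proved in the Appendix, shows that the moments of order $k+1$ already leave only a short list of explanations.

\begin{lemma}\label{lem:list}
Let $N>q$. Among any $k+2$ vectors $\nu_j$ with $\rho(P,\nu_j)\le\eta$, there are two that satisfy $|\nu_j-\nu_{j'}|_{(q+1)}\le C\eta^{1/(k+1)}$.
\end{lemma}

\begin{theorem}\label{thm:large}
Let $r\geq2k$, $N\geq2r+1$ and $\delta=\log N/M\le1$. Then
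\[
c\Big(M^{-\frac1{4k+2}}+\delta^{\frac1{2k+2}}\Big)\le\cE_M(N,r)\le C\Big(M^{-\frac1{4k+2}}+\delta^{\frac1{4k}}\Big).
\]
If $r\geq4q+2k$, the exponent $\frac1{4k}$ can be replaced with $\frac1{2k+2}$. The lower bound is therefore sharp if $k=1$, or if $r\geq4q+2k$, or if $\log N\le M^{1/(2k+1)}$.
\end{theorem}
\begin{proof}
{\it Step 1: The lower bound.} The two hypotheses in the proof of Theorem~\ref{thm:est} involve only $2r+1$ experts, and $\cE_M$ is nonincreasing in $M$. So $\cE_M(N,r)\geq c\e$ uniformly in $N$. This suffices when $N<4(r+1)$.

Otherwise choose $K=\lfloor N/(r+1)\rfloor\geq4$ disjoint sets of $r+1$ experts. Let $\mu_j$ equal $\frac12+x$ on the $j$-th set and $\frac12$ elsewhere. Take the Taylor polynomial of degree $k$ of $\nu\mapsto P_\nu$ at $\mu_j$, and evaluate it at $\frac12\1$. For small $x$, the adversary can produce this law by Lemma~\ref{lem:attack}. Its density with respect to the uniform law is $1+O(x^{k+1})$, so its Kullback--Leibler divergence from that law is $O(x^{2k+2})$.

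With $x=c\delta^{1/(2k+2)}$, the divergence over $M$ rounds is at most $\frac14\log K$. By Fano's inequality, any guess of a uniformly chosen $j$ fails with probability at least $\frac14$. By \eqref{eq:tri}, an estimate with loss less than $x/2$ determines $j$. Hence the risk is at least $x/8$.

{\it Step 2: The upper bound for all $r\geq2k$.} Let $\hat P'$ and $\hat P''$ be the empirical laws of the two halves of the game, and put $b=b(\hat P')$. Let $\nu$ minimize $\rho(\hat P',\cdot)$, and let $I$ consist of the $n$ indices with the largest values of $|b^i-\nu^i|$. Let $\hat\mu$ minimize
\[
\rho(\hat P',\cdot)^{1/(2k)}\vee\rho_I(\hat P'',\cdot)^{1/n},
\]
and let $\lambda$ be the value of this function at $\mu$. The set $I$ is fixed before the second half begins. Lemma~\ref{lem:basic}, applied to all experts in the first half and to those of $I$ in the second, gives $\E[\lambda]\le C(\delta^{1/(4k)}+\e)$.

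It suffices to show that $d=|v|_{(n)}\le C\lambda$, where $v=\mu-\hat\mu$. We may assume that $d>0$ and that $\theta=(\lambda/d)^{2k}$ is less than a small constant. The vectors $\mu$, $\hat\mu$ and $\nu$ all have residual at most $\lambda^{2k}$ under $\hat P'$. Proposition~\ref{prop:rigid} for the pair $(\mu,\hat\mu)$, with $\nu$ as the third vector, gives
\[
\big|\,2|b^i-\nu^i|-|v^i|\,\big|\le\tfrac14\,(|v^i|\vee d)\quad\text{for all }i.
\]
Thus $2|b^i-\nu^i|$ is at least $3d/4$ when $|v^i|\geq d$, and less than $3d/4$ when $|v^i|<d/2$. It follows that $|v^i|\geq d/2$ on $I$. Lemma~\ref{lem:maj} for the marginal of $\hat P''$ on $I$ gives $(d/2)^n\le C\lambda^n$.

{\it Step 3: The upper bound for $r\geq4q+2k$.} Take $\eta=C\sqrt{\log(NM)/M}$ so that $\cV=\{\nu:\rho(\hat P',\nu)\le\eta\}$ contains $\mu$ with probability at least $1-1/M$. We work on this event. Let $\tau=C\eta^{1/(k+1)}$ be the bound in Lemma~\ref{lem:list}. Choose a maximal subset of $\cV$ whose differences satisfy $|\cdot|_{(q+1)}>\tau$, and call its elements centers. There are at most $k+1$ centers, and every element of $\cV$ is within $\tau$ of one of them outside $q$ coordinates.

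For each pair of centers, possibly equal, take $2q+n$ coordinates where they differ most. Let $I$ be the union of these sets, and let $\hat\mu$ minimize $\rho_I(\hat P'',\cdot)$ over $\cV$.

Let $w$ be the difference between the centers of $\mu$ and $\hat\mu$, and let $D=|w|_{(2q+n)}$. The vector $\mu-\hat\mu$ is within $2\tau$ of $w$ outside $2q$ coordinates. Hence $|\mu^i-\hat\mu^i|\geq D-2\tau$ for at least $n$ indices in $I$. Lemma~\ref{lem:maj} gives $D\le2\tau+C\rho_I(\hat P'',\mu)^{1/n}$. By \eqref{eq:tri},
\[
|\mu-\hat\mu|_{(4q+n)}\le D+2\tau\le4\tau+C\rho_I(\hat P'',\mu)^{1/n}.
\]
The set $I$ has bounded size and is fixed before the second half, so the last term has expectation $O(\e)$. Finally $\tau\le C(\delta^{1/(2k+2)}+\e)$.
\end{proof}

\section{Explicit solutions for one corruption per round}\label{s:special}

Let $k=1$. Then $s(v)=2\big(\sum_{i<j<l}(v^iv^jv^l)^2\big)^{1/2}$ and $c_{1,2}=2\sqrt{10}$. Theorem~\ref{thm:est} gives \eqref{eq:intro}, where the constant is approximately $0.139$.

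\begin{example}
Six experts form two known groups of three, and the means are equal within each group. Then $L$ consists of the vectors $v=(x,x,x,y,y,y)$, and $s(v)^2=4\big(x^6+y^6+9x^2y^2(x^2+y^2)\big)$. Fix $\osc(v)=|x-y|=1$ and put $p=-xy\le\frac14$. Then $s(v)^2=4(1-6p+18p^2-20p^3)$. This decreases in $p$, so its minimum is $5/4$. By homogeneity, Theorem~\ref{thm:regret} gives
\[
\lim_{M\to\infty}M^{-5/6}\,\cR_M(L)=\frac12\Big(\frac45\Big)^{1/6}\max_{z>0}z^{1/3}\int_0^1\Psi(z\sqrt t)\,dt\approx0.142 .
\]
With two groups of two experts the regret is linear.
\end{example}

Following \citet{GPS} and \citet{BEZ}, call an adversary balanced if at each round $\E[Y^i_m\,|\,\cF_{m-1}]$ does not depend on $i$. The laws $Q_\pm$ of Proposition~\ref{prop:lower} have mean $\frac12\1$, so the least favorable adversaries above are balanced. They succeed because the true means are within $O(M^{-1/6})$ of each other. For a fixed generic $\mu$, a balanced adversary hides nothing. To state this, let
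\[
d(\mu)=\min_{z\in\R}|\mu-z\1|_{(3)} .
\]
This is positive, for instance, when $N\geq4$ and the means are distinct.

\begin{proposition}\label{prop:balanced}
Let $k=1$, let the adversary be balanced, and suppose that $d=d(\mu)>0$. Let $\hat\mu_m$ minimize the residual of the first $m$ reports over $[0,1]^N$. Then, with an absolute constant $C$,
\[
\E\|\hat\mu_m-\mu\|\le\frac C{d^2}\sqrt{\frac{\log N}m}.
\]
The forecaster who follows a best expert of $\hat\mu_m$ at round $m+1$ has total expected regret at most $C\log N/(d^4\Delta)$ for every horizon, where $\Delta$ is the smallest positive value of $\max\mu-\mu^i$.
\end{proposition}
\begin{proof}
Let $P$ be the empirical law of the first $m$ reports, and let $\kappa_S=A_S(P,b(P))$ be its central moments. Put $x=b(P)-\nu$ and abbreviate $A_S=A_S(P,\nu)$. For distinct $i,j,l$, direct expansion gives
\begin{equation}\label{eq:third}
A_{jl}=\kappa_{jl}+x^jx^l,\qquad A_{ijl}+x^iA_{jl}-x^jA_{il}-x^lA_{ij}=\kappa_{ijl}+2x^i\kappa_{jl}.
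\end{equation}
Let $\xi=\rho(P,\mu)\vee\|b(P)-b(\bar P)\|$. Subtracting the second identity for $\nu=\hat\mu_m$ from the one for $\nu=\mu$ gives $|\hat\mu^i_m-\mu^i|\,|\kappa_{jl}|\le4\xi$.

The vector $b(\bar P)$ is constant. So for each $i$ there are two other indices $j,l$ at which it differs from $\mu$ by at least $d$. The first identity then gives $|\kappa_{jl}|\geq d^2-3\xi$. Since $|\hat\mu^i_m-\mu^i|\le1$, we obtain $\|\hat\mu_m-\mu\|\le7\xi/d^2$. The Azuma--Hoeffding inequality gives $\P(\xi\geq z)\le4N^3e^{-mz^2/2}$, which proves the first claim.

The regret $R_m$ at round $m+1$ is at most $14\xi/d^2$, and it is either zero or at least $\Delta$. Summing the tail bound gives $\sum_m\P(R_m\geq z)\le C\log N/(d^4z^2)$ for $0<z\le1$. The second claim follows from $\E[R_m]=\Delta\,\P(R_m\geq\Delta)+\int_\Delta^1\P(R_m\geq z)\,dz$.
\end{proof}

For the exact law of the reports, \eqref{eq:third} gives $\mu^i=b^i+\kappa_{ijl}/(2\kappa_{jl})$ whenever $\kappa_{jl}\ne0$. Rank-one second and third moments are used in a similar way by \citet{JNK} to estimate the accuracies of classifiers without labels.

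\section{Conclusion}

We studied what a forecaster can learn about independent experts when an adversary corrupts $k$ of them at every round. The answer depends on what is asked and on what is known in advance.
\begin{enumerate}[(i)]
\item \emph{Nothing is known about $\mu$:} exactly $2k$ means can be hidden, and the minimax error for the others is asymptotic to an explicit multiple of $M^{-1/(4k+2)}$; see Theorem~\ref{thm:est}.
\item \emph{A linear model is known:} the regret is linear or is given asymptotically by \eqref{eq:regret}; see Theorem~\ref{thm:regret}.
\item \emph{The number of experts is large:} the error acquires the additive term $(\log N/M)^{1/(2k+2)}$, which is sharp for $k=1$ and for all $k$ when $O(k^2)$ coordinates are discarded; see Theorem~\ref{thm:large}.
\item \emph{The adversary is balanced and $k=1$:} for generic $\mu$ and $N\geq4$, all means are learned and the regret is bounded; see Proposition~\ref{prop:balanced}.
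\end{enumerate}
The bounds of Theorem~\ref{thm:large} do not match when $k\geq2$, $2k\le r<4(k+1)(k+2)+2k$ and $\log N\gg M^{1/(2k+1)}$. We leave this range open.

\appendix
\section*{Appendix A.}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
Group the functions into classes of proportional ones, and number them so that each class is consecutive.

Suppose that no class has more than $k$ members. Then $l_i$ and $l_{i+k}$ are not proportional, so their span contains $1$. The functions $l_1,l_{k+1},l_{2k+1}$ are pairwise nonproportional. Their three pairwise products are linearly independent, as one sees by homogenizing and evaluating at the three zeros. These products therefore span the polynomials of degree at most two, and in particular their span contains $1$. Multiply this representation of $1$ by those given by the pairs $(l_i,l_{i+k})$ for $2\le i\le k$. This writes $1$ as a combination of products of $k+1$ functions with distinct indices. Then $\Lambda(1)=0$, which is false.

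So some class has at least $k+1$ members. If $l$ belongs to it, then $\Lambda(l^{k+1})=0$. Thus $l$ is not constant, and we may take $l=t-x$ with $p_{k+1}(x)=0$. If some $l_i$ were outside this class, then $\Lambda(l^kl_i)=0$ too. Since $1$ is in the span of $l$ and $l_i$, we would get $p_k(x)=0$, and $x$ would be a double root of $p_{k+1}$. But by \eqref{eq:p}, $p_{k+1}$ is a multiple of the derivative of order $k-1$ of $x^k(x-1)^k$. By Rolle's theorem it has $k+1$ distinct roots. Hence all the functions are multiples of $t-x$. Finally $p_{2k}(x)=0$ gives $x\in\{0,1\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
We use Lindeberg's method. We may assume that $x=\Psi(z)$ for some $z\in\R$. Let $h=\gamma^{1/4}$. Choose a smooth $f$ with $1_{[z,\infty)}\le f\le1_{[z-h,\infty)}$ and $|f^{(j)}|\le Ch^{-j}$ for $j\le4$. The function $F(y,t)=\E[f(y+\sqrt t\,\zeta)]$ solves $\pa_tF=\frac12\pa^2_{yy}F$ and satisfies the same derivative bounds in $y$.

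Let $S_j$ and $V_j$ be the partial sums of the differences and of their conditional variances. Since $V_j$ is predictable, $\tau=\max\{j\le m:V_j\le1+\gamma\}$ is a stopping time. On $\{j\le\tau\}$, Taylor's formula bounds the conditional expected increment of $F(S_j,1+\gamma-V_j)$ by $C(\gamma h^{-3}+\gamma^2h^{-4})(V_j-V_{j-1})$. Summing gives
\[
\E[F(S_\tau,1+\gamma-V_\tau)]\le F(0,1+\gamma)+Ch\le\Psi(z)+Ch .
\]
On the event $\{|V-\sigma^2|\le\gamma\}$ we have $\tau=m$. On that event, the conditional probability of $\{W\geq z\}$ at time $m$ is at most
\[
F(S_m,1-\sigma^2)\le F(S_m,1+\gamma-V)+C\gamma h^{-2}.
\]
Since $F\geq0$, taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Suppose that $|\nu_j-\nu_{j'}|_{(q+1)}\geq d>0$ for all $j\ne j'$. To expert $i$ attach the vector $x_i=(\nu_1^i,\dots,\nu_{k+2}^i)\in\R^{k+2}$. Any finite family in $\R^{k+2}$ has a subfamily of at most $k+2$ vectors that represents every member with coefficients in $[-1,1]$. Indeed, take a basis of its span with maximal volume and use Cramer's rule; this is a barycentric spanner in the sense of \citet{AK}. Remove $k+1$ such subfamilies one after another, and call their index sets $B_1,\dots,B_{k+1}$. Each of them represents every remaining vector.

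At most $q$ experts have been removed. So for each of the $q/2$ pairs $j\ne j'$ we can choose a remaining expert $i$ with $|\nu^i_j-\nu^i_{j'}|\geq d$. Let $t\in\R^{k+2}$ be a combination of the chosen vectors with independent uniform coefficients in $[-1,1]$. For each pair, $\P(|t_j-t_{j'}|<d/q)\le1/q$. We can therefore fix $t$ with $|t_j-t_{j'}|\geq d/q$ for all pairs.

For each $l$ write $t=\sum_{i\in B_l}\alpha_ix_i$ with $|\alpha_i|\le q$, and put $f_l(y)=\sum_{i\in B_l}\alpha_iy^i$. Then $f_l(y)-t_j=\sum_{i\in B_l}\alpha_i(y^i-\nu_j^i)$. The polynomial
\[
\pi(z)=\int\prod_{l=1}^{k+1}\big(z-f_l(y)\big)\,P(dy)
\]
is monic of degree $k+1$. Since the sets $B_l$ are disjoint, $\pi(t_j)$ is a bounded combination of moments $A_S(P,\nu_j)$ with $|S|=k+1$. So $|\pi(t_j)|\le C\eta$, and Lagrange interpolation gives
\[
1=\sum_{j=1}^{k+2}\frac{\pi(t_j)}{\prod_{j'\neq j}(t_j-t_{j'})}\le C\eta\,d^{-(k+1)} .\qedhere
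\]
\end{proof}

\end{document}
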